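# Minimax Scaling Laws For Image Reconstruction From Undersampled Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks for accelerated MRI, inpainting, and super-resolution predict the missing coefficients of an image from the measured ones. We determine how many training images this requires in the worst case, with no assumption on the architecture or on the dependence between coefficients. For every distribution of test masks and every distribution of training masks, the minimax excess risk of a class of $e^P$ networks after $N\gg P\gg1$ training images is $(2+o(1))\,\omega P/N$. The constant $\omega$ is an explicit combinatorial width of the sampling scheme, and the excess risk does not vanish when $\omega=\infty$. The upper bound holds for all $N$ and is attained by a form of test-time training. If every scan has the same number $m$ of samples, a training image is worth exactly one regression example, however random the mask is. With independent sampling it is worth on the order of $\sqrt m$ examples, and with a varying scan length up to $m$. For uniformly random masks we determine the entire learning curve up to constants, for supervised and self-supervised training. We also show that the separation between sampling schemes persists under moderate noise.

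## 1 Introduction

Learned methods for image reconstruction are limited by the available training data, and in medical imaging each training image costs scanner time. Klug and Heckel [KH22] measured reconstruction quality as a function of training set size for denoising, accelerated MRI, and super-resolution. They found that the gains slow down after thousands to tens of thousands of images, far earlier than in classification. Their theory covers linear denoising of signals in a subspace. It does not cover undersampling or nonlinear networks, and they leave self-supervised training open.

An appealing explanation for the small data requirement is that an image has many coefficients to predict, and so should count as many examples. But these coefficients are dependent. For this reason, the standard distribution-free bound counts each image once, and gives an excess risk of order $P/N$ for a class of $e^P$ networks.

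In this work we determine how many examples an image counts as. The answer depends on which masks of the sampling scheme are contained in which others. Table 1 gives four cases.

| Test masks | Examples per training image |
|---|---|
| One fixed mask, as in super-resolution | $1$ |
| Exactly $m$ samples, with any distribution | $1$ |
| Each of $n$ coefficients sampled with probability $m/n$ | $\approx\sqrt{2\pi m(1-m/n)}$ |
| Uniformly random, with size uniform on $\{m,\dots,m+s\}$, $m+s\le n/2$ | between $(s+1)/2$ and $s+1$ |

**Table 1: The worth of a fully sampled training image,** for coefficients of equal amplitude.

We make three contributions.

- **The exact scaling law of every sampling scheme.** We identify the leading constant of the minimax excess risk for arbitrary test and training masks (Theorem 1). This includes variable-density and Cartesian sampling, and any mixture of fully sampled and undersampled training data. A network flow gives the optimal learner, and a minimum cut gives the hardest image distribution.

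- **Complete learning curves for compressive sensing.** For uniformly random masks with arbitrary size distributions, we determine the minimax risk at every $N$ up to absolute constants (Theorem 2). Self-supervised training can turn an $N^{-1}$ law into an $N^{-1/2}$ law followed by a plateau.

- **The effect of measurement noise.** We obtain matching bounds under Gaussian noise (Theorem 3). At relative noise level $\sigma$, noise acts as if each sample were dropped with probability about $e^{-1/(2\sigma^2)}$.

Together, these results show that sampling schemes with the same average scan time can have very different data requirements. Drawing exactly $m$ coefficients and drawing each with probability $m/n$ are interchangeable in classical compressive sensing [CRT06]. For learning, they differ by a factor of order $\sqrt m$.

## 2 Related work

**Sample complexity of learned reconstruction.** Finite-sample results are available for linear estimators [Hol21; KH22], for self-supervised linear denoising [KAH23], and through general statistical learning bounds [Rat23]. Tachella and Davies [TD26, Sec. 5.6] point to the dependence of the sample complexity on the image size as an open question. Splitting the measured data into inputs and targets is an established way to train without ground truth [Yam+20; MC23], and adapting to the test measurement is known to help under distribution shift [DLH22]. Our learner combines these two ideas.

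**Aggregation.** Competing with the best of $e^P$ regression functions costs order $P/N$ [Tsy03]. For labels in $[-1,1]$, the aggregating algorithm [Vov01] and an online-to-batch conversion give $2P/(N+1)$ [Aud09]. Applied to whole images, this is the best general bound for our problem that we know of. Aggregation without sample splitting has been studied for affine estimators of a Gaussian mean [LB06; Bel18; Pen26].

**Origin of the proof techniques.** Averaging the chain rule of mutual information over examples is classical [YB99]. Averaging it over revealed coordinates underlies the area theorem [AKB04], the pinning lemma [Mon08], and bounds for sequence models [JLLV24]. Our chain decomposition is a weighted relative of Dilworth's theorem [Dil50]. The lower bounds use secret sharing [ISN87], random hashing [ILL89], coset coding [OW84], and information density bounds [PPV10]. What is new is that these tools give matching bounds for every sampling scheme.

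## 3 Scaling laws for arbitrary sampling schemes

**Setup.** An image is a tuple $x=(x_0,x_1,\dots,x_n)$ of normalized coefficients in $[-1,1]$, in the basis in which measurements are taken. The actual $k$-th coefficient is $b_kx_k$, for a known amplitude $b_k$. One coefficient $x_0$, such as the mean intensity, is always measured. For a mask $S\subseteq[n]$, we write $x_S$ for the coefficients indexed by $S\cup\{0\}$. In this section each $x_k$ may also be a vector in a Euclidean unit ball, such as one k-space line recorded by all coils.

A *sampling scheme* consists of a distribution $\mu$ of test masks and a distribution $\nu$ of training masks. Masks are independent of images. The risk of a reconstruction map $f$ under an image distribution $D$ is
$$
R_D(f)=\mathbb E_{x\sim D,\,S\sim\mu}\sum_{k\in[n]\setminus S}b_k^2\,|f_k(S,x_S)-x_k|^2 .
$$
In an orthonormal basis, this is the mean squared error of a reconstruction that keeps the measured coefficients.

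The learner receives $N$ independent examples $(T,x_T)$ with $x\sim D$ and $T\sim\nu$, and returns any map $\hat f$. Training is *supervised* if $T=[n]$ always, and *self-supervised* if $\nu=\mu$. The learner competes with a class $\mathcal F$ with $\ln|\mathcal F|\le P$, for example all settings of a network whose weights occupy $P/\ln2$ bits. The minimax excess risk is
$$
\mathcal E(N,P)=\sup_{\mathcal X,\mathcal F}\ \inf_{\hat f}\ \sup_{D\text{ on }\mathcal X}\Big(\mathbb E R_D(\hat f)-\min_{f\in\mathcal F}R_D(f)\Big).
$$
Here $\mathcal X$ ranges over finite sets of images, so images have finite but arbitrary precision. Throughout, $c$ and $C$ are absolute constants, information is measured in nats, and
$$
r=\frac{P}{N+1}.
$$

**The width of a sampling scheme.** A *task* is a pair $(S,k)$ with $k\in[n]\setminus S$. Its weight is $w(S,k)=\mu(S)b_k^2$, and we assume that the total weight $W$ is positive. An *up-set* is a family $\mathcal U$ of masks that is closed under adding coefficients. Its boundary is
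$$
\partial\mathcal U=\{(S,k):S\notin\mathcal U,\ S\cup\{k\}\in\mathcal U\}.
$$
With the convention $0/0=0$, the *width* of the scheme is
$$
\omega=\max_{\mathcal U\text{ up-set}}\frac{w(\partial\mathcal U)}{\nu(\mathcal U)}.
$$

The following result is proven in Appendix A.

**Theorem 1.** *For every sampling scheme, every $N\ge0$, and every $P>0$,*
$$
(1-5P^{-1/3})\max_{\mathcal U}\,w(\partial\mathcal U)\min\Big\{1,\frac{2r}{\nu(\mathcal U)+r}\Big\}\ \le\ \mathcal E(N,P)\ \le\ 2\omega r .
$$
*In particular, if $\omega<\infty$, then as $P\to\infty$ and $N/P\to\infty$,*
$$
\mathcal E(N,P)=(2+o(1))\,\frac{\omega P}{N}.
$$
*If $\omega=\infty$ and $P>125$, then $\mathcal E(N,P)$ is bounded away from zero as $N\to\infty$.*

For supervised training and $N+1\ge P$, the lower bound equals $(1-5P^{-1/3})\,2\omega P/(N+1+P)$, so the convergence is uniform over all schemes and image sizes. In the lower bound, $\mathcal F$ contains the Bayes-optimal reconstruction. The excess there is therefore the distance to the true error floor.

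Bounded regression is the case of a single task, where $\omega=W$. A training image is thus worth exactly $W/\omega$ regression examples.

**The optimal learner.** A *chain below $T$* is a sequence of tasks $(S_1,k_1),\dots,(S_\ell,k_\ell)$ with $S_i\cup\{k_i\}\subseteq S_{i+1}$ and $S_\ell\cup\{k_\ell\}\subseteq T$. The input of each task contains the answers to all earlier tasks.

The learner scores every network along a random chain on each training image. At test time, it continues scoring along a chain inside the test mask, and then combines the networks with exponential weights. For uniformly random masks, the chain comes from a random ordering of the measured coefficients.

Without adaptation to the test measurement, the gain disappears.

**Proposition 1.** *For every sampling scheme, a learner that returns a convex combination of the members of $\mathcal F$, with coefficients depending only on the training data, has worst-case excess risk at least $(1-5P^{-1/3})\,W\min\{1,2r/(1+r)\}$.*

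This includes empirical risk minimization over $\mathcal F$.

**Computing the width.** Call a scheme *uniform* if $b_k^2=1/n$ and both masks are uniformly distributed given their sizes. For such a scheme and $0\le j<n$, put
$$
w_j=\mathbb P(|S|=j)\,(1-j/n),\qquad v_j=\mathbb P(|T|>j).
$$

**Corollary 1.**

1. *Suppose training is supervised. If no test mask strictly contains another, then $\omega=W$. If the test masks have at most $L$ different sizes, then $\omega\ge W/L$.*
2. *Suppose training is supervised and coefficient $k$ is sampled independently with probability $p_k>0$. Then*
$$
\omega=\frac12\,\mathbb E\Big|\sum_{k\in S}\frac{b_k^2}{p_k}-\sum_{k=1}^nb_k^2\Big| .
$$
3. *For a uniform scheme, $\omega=\max_j w_j/v_j$.*

**Discussion.** By part 1, an image is worth at most as many examples as there are distinct scan lengths. Randomizing the positions of a fixed number of samples gives nothing. By part 2, a variable-density scheme is data-efficient exactly to the extent that importance sampling estimates the total energy accurately.

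As an illustration, take Cartesian MRI with 320 lines, of which 26 central lines are always measured and the others have equal amplitude. At fourfold acceleration with a fixed number of lines, an image is worth one example. If the outer lines are drawn independently, at the same average scan time, it is worth about 17. If the total number of lines is uniform between 40 and 80, it is worth about 38.

The MRI and super-resolution experiments in [KH22] use a fixed measurement budget. The early flattening observed there thus does not follow from the large number of predicted coefficients alone. An explanation has to use properties of the images or of the networks.

## 4 Scaling laws for supervised and self-supervised compressive sensing

Theorem 1 is sharp for large training sets. We now determine the risk at all training set sizes for uniform schemes.

For an interval $I\subseteq\{0,\dots,n-1\}$, possibly empty, let $w(I)=\sum_{j\in I}w_j$ and $v(I)=\sum_{j\in I}v_j$. Define the concave function
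$$
G(r)=\max\{\mathbb E\,w(I):\ I\text{ is a random interval with }\mathbb E\,v(I)\le r\}.
$$

**Theorem 2.** *For every uniform scheme, every $N\ge0$, and every $P\ge Cn$,*
$$
c\,G(r)\le\mathcal E(N,P)\le G(2r)\le2G(r).
$$

The proof is in Appendix B.

**Results and discussion.** Let $|S|$ be uniform on $\{m,\dots,m+s\}$ with $m+s\le n/2$. Suppose a training image is fully sampled with probability $\rho$, and is otherwise sampled like a test image.

Among intervals containing $t$ of the possible test sizes, the one consisting of the $t$ largest has the smallest $v(I)$. It has $w(I)\asymp t/(s+1)$ and $v(I)\asymp\rho t+t(t-1)/(s+1)$. The latter expression is convex in $t$, so Theorem 2 gives
$$
\mathcal E(N,P)\asymp\min\Big\{1,\ \ \frac{r}{\rho(s+1)},\ \ \sqrt{\frac r{s+1}}+\frac1{s+1}\Big\}.
$$

Supervised training ($\rho=1$) follows an $N^{-1}$ law from $N\approx P/(s+1)$ on, which can be far below the size of the network. Self-supervised training ($\rho=0$) starts to improve at the same point, but follows an $N^{-1/2}$ law and stops at $1/(s+1)$. For this model, this answers the question in [KH22] of whether self-supervised training needs more examples.

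If $0<\rho\ll1/(s+1)$, the curve is flat for $P(s+1)\lesssim N\lesssim P/\rho$ and then falls again. A long plateau therefore does not by itself show that the error floor has been reached.

**Robustness to measurement noise.** The lower bounds above store information in the low-order digits of the coefficients. We next show that the separation between the schemes does not depend on this.

Let the test measurements be $y_k=x_k+\sigma z_k$ with independent standard Gaussian $z_k$. The training data remain clean, and the risk still counts the missing coefficients. Write $\mathcal E_\sigma$ for the minimax excess risk, and set
$$
\varepsilon=\mathbb P(\sigma|z_1|>1)\le e^{-1/(2\sigma^2)}.
$$

**Theorem 3.** *Every sampling scheme satisfies $\mathcal E_\sigma(N,P)\le2(1+\sigma^2)\,\omega r$.*

*Consider further a uniform scheme with supervised training. Let $|S|$ be either uniform on $\{m,\dots,m+s\}$ with $0\le s\le m$, or $\mathrm{Binomial}(n,m/n)$, in which case put $s=\sqrt m$. Suppose that $0\le\sigma\le1$, $m\ge C$, $m+s\le n/3$, $P\ge n$, and $N+1\le\min\{P,e^{cm}\}$. Then, up to absolute constants,*
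$$
\mathcal E_\sigma(N,P)\asymp\min\Big\{1,\ \frac{P}{(N+1)\,(1+s+\sqrt{m\varepsilon})}\Big\}.
$$
*The lower bound uses only coefficients in $\{-1,0,1\}$.*

The proof is in Appendix C. The full factor $\sqrt m$ between fixed-size and independent sampling persists as long as $\sigma^2\le1/(2\ln m)$. For $m=10^4$, this allows noise up to 23% of the coefficient amplitude.

## 5 Conclusion

The worst-case data requirement of reconstruction from undersampled measurements is governed by the containment structure of the masks. Fixed scan lengths are the least favorable case. Variable scan lengths, combined with adaptation at test time, let one image act as many examples without any independence between its coefficients.

**Limitations.** The results are minimax statements. The hard distributions are built from codes and do not resemble natural images, whose learning curves can be much better. The optimal learner sums over $\mathcal F$ and is not computationally efficient. Changing the test masks also changes the risk of the best network, so the width is only one criterion for designing a scheme. For non-uniform schemes, our bounds match up to constants only once $N\gtrsim P/\nu(\mathcal U)$ for a maximizing up-set $\mathcal U$.

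**Future research.** The learning curve of non-uniform schemes at smaller $N$ remains open. It would also be useful to know how much of the factor $W/\omega$ can be obtained by gradient steps along a chain inside the test mask.

## A Proof of Theorem 1: Risk bounds for arbitrary sampling schemes

Projecting a prediction onto the unit ball does not increase its error, so we assume that all predictions lie in that ball. Lemmas 1–4 are stated and proven in Appendix D.

### A.1 Upper bound

Assume $\omega<\infty$. Lemma 1 provides a random pair $(T,\mathcal C)$, where $T\sim\nu$ and $\mathcal C$ is a chain below $T$, such that
$$
\mathbb P(\tau\in\mathcal C)=w(\tau)/\omega\quad\text{for every task }\tau. \tag{1}
$$

Consider $N+1$ independent images, each with an independent copy of $(T,\mathcal C)$. Go through the images in order, and through the chain of each image in order. At each task, give $f\in\mathcal F$ a weight proportional to $e^{-L(f)/2}$, where $L(f)$ is the sum of its losses $|f_k(S,x_S)-x_k|^2$ on all earlier tasks. Predict the point given by Lemma 2.

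Let $Z=|\mathcal F|^{-1}\sum_fe^{-L(f)/2}$. By Lemma 2, the loss of each prediction is at most the increase of $-2\ln Z$ at that task. Summing over tasks, the total loss exceeds the total loss of any $f\in\mathcal F$ by at most $2P$.

For $0\le t\le N$, define a randomized learner $\hat f^{(t)}$ as follows. It processes the first $t$ training examples as above, drawing each chain conditionally on the observed mask. For a test task $\tau=(S,k)$, it draws $\mathcal C$ conditionally on $\tau\in\mathcal C$, processes the tasks before $\tau$ on the test image, and predicts. This uses only $x_S$, because every earlier task $(S',k')$ has $S'\cup\{k'\}\subseteq S$.

Chains are independent of images. By (1), the expected loss on image $t+1$ of the sequential procedure, minus that of $f$, is therefore $\big(\mathbb ER_D(\hat f^{(t)})-R_D(f)\big)/\omega$. Hence
$$
\sum_{t=0}^N\big(\mathbb ER_D(\hat f^{(t)})-R_D(f)\big)\le2\omega P .
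$$
Let $\hat f$ be the average of $\hat f^{(t)}$ over $t$ and over the chains. By convexity its excess risk is at most $2\omega r$.

### A.2 Storing shares in an image

To *share* a bit string within a set $S$, give each index in $S\cup\{0\}$ a string, drawn uniformly subject to their sum modulo 2 being the given string. A mask $T\supseteq S$ recovers the string. Any other mask sees only independent uniform strings. Different sharings use independent randomness.

Given signs $\xi_1,\dots,\xi_n$ and $\xi_0=1$, we set $x_k=\xi_k(1-\delta\zeta_k)$, where $\zeta_k\in[0,1]$ encodes injectively the finitely many bits held by index $k$. Replacing $x_k$ by $\xi_k$ changes a squared error by at most $4\delta$. Since $\mathcal E$ is a supremum over $\mathcal X$, we may let $\delta\to0$, and we compute all errors with respect to $\xi_k$.

### A.3 Lower bound

We may assume $P>125$. Fix an up-set $\mathcal U$, and put $v=\nu(\mathcal U)$, $B=\lfloor P/\ln2\rfloor$, and
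$$
\eta=2P^{-1/3},\qquad \beta_0^2=\min\Big\{1,\frac{2r}{v+r}\Big\},\qquad\beta^2=(1-\eta)\beta_0^2 .
$$

**The distributions.** For $\theta\in\mathbb F_2^B$, draw an image from $D_\theta$ as follows.

1. Draw a uniform label $\alpha\in\mathbb F_2^B$ and give it to index $0$. Put $\kappa=(-1)^{\langle\alpha,\theta\rangle}$.
2. Draw an independent sign $e$ with mean $\beta$, and put $u=\kappa e$.
3. Draw independent uniform signs $\xi_1,\dots,\xi_n$.
4. For every $(S,k)\in\partial\mathcal U$, share the sign $\xi_ku$ within $S$.

Let $\mathcal F$ consist of the Bayes-optimal reconstructions $f_\theta$ for the distributions $D_\theta$, and draw $\theta$ uniformly. Relative to $f_\theta$, the excess error is nonnegative on every task, so it suffices to consider the tasks in $\partial\mathcal U$. On such a task, the prediction $\beta\kappa\cdot(\xi_ku)$ is available given $\theta$. It has error $\mathbb E(1-\beta e)^2=1-\beta^2$.

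**What a mask reveals.** Let $T\notin\mathcal U$. If $(S,k)\in\partial\mathcal U$ and $S\subseteq T$, then $k\notin T$, because $\mathcal U$ is an up-set. Thus $x_T$ can be simulated from
$$
\alpha,\qquad(\xi_k)_{k\in T},\qquad(\xi_ku)_{k\notin T}. \tag{2}
$$
The signs in (2) are uniform and independent of $(\theta,\alpha,u)$. For $T\in\mathcal U$, the measurement can be simulated from $(\alpha,u)$. We may therefore replace the training data by the record $H$ of all pairs $(T_i,\alpha_i)$ and of those $u_i$ with $T_i\in\mathcal U$.

For a test task $(S,k)\in\partial\mathcal U$ we have $S\notin\mathcal U$. Given $H$ and the variables (2) for the mask $S$, the conditional mean of $\xi_k$ is $(\xi_ku)\,\beta\,\mathbb E[\kappa\mid H,\alpha]$. The learner's error is thus at least $1-\beta^2q$, where by orthogonality of the characters of $\mathbb F_2^B$,
$$
q=\mathbb E\big(\mathbb E[\kappa\mid H,\alpha]\big)^2=\mathbb E\sum_{\theta'}\mathbb P(\theta=\theta'\mid H)^2 .
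$$
We conclude that
$$
\mathcal E(N,P)\ge w(\partial\mathcal U)\,\beta^2(1-q). \tag{3}
$$

**Bound on $q$.** The number $q$ is the probability that a sample from the posterior equals $\theta$. Let $Q$ be the law that $H$ would have if the $u_i$ were independent uniform signs. The log-likelihood ratio of the true $\theta$ against $Q$ is
$$
\iota=\sum_{i:\,T_i\in\mathcal U}\ln(1+\beta e_i).
$$
Changing measure to $Q$ on the event $\{\iota\le\gamma\}$ shows that any guess of $\theta$ succeeds with probability at most $\mathbb P(\iota>\gamma)+e^\gamma2^{-B}$.

Let $\psi(\beta)=\mathbb E\ln(1+\beta e)=\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}$. The series gives $\beta^2/2\le\psi(\beta)\le\beta^2/2+\beta^4/4\le\beta^2/(2-\beta^2)$, and also $\psi(\beta)\le(1-\eta)\psi(\beta_0)$. Hence $v\psi(\beta_0)\le r$ and
$$
\mathbb E\iota=Nv\psi(\beta)\le(1-\eta)P .
$$
The inequality $t\ln^2t\le(t-1)^2$ gives $\mathbb E\ln^2(1+\beta e)\le\beta^2\le2\psi(\beta)$, so $\operatorname{Var}\iota\le2P$. With $\gamma=(1-\eta/2)P$, Chebyshev's inequality yields
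$$
q\le\frac8{\eta^2P}+2e^{-\eta P/2}\le3P^{-1/3}.
$$
Inserting this into (3) proves Theorem 1. $\square$

### A.4 Proofs of Proposition 1 and Corollary 1

For Proposition 1, use $\alpha,\kappa,u,\beta$ as above with $v=1$. Let $x_0$ encode $\alpha$, and let $x_k=u$ for all $k\ge1$. Let $f_\theta$ predict $\beta\kappa$ for every coefficient, so that its risk is $W(1-\beta^2)$. The output of a convex combination depends only on the training data and $\alpha$, so its risk is at least $W(1-\beta^2q)$. The bound on $q$ completes the proof.

For part 1 of Corollary 1, note that $\omega\le W$, since every nonempty up-set has $\nu(\mathcal U)=1$. Let $\mathcal U$ consist of all strict supersets of test masks. If no test mask strictly contains another, $\partial\mathcal U$ contains all tasks of positive weight. The second claim follows by considering the up-sets $\{T:|T|>j\}$.

For part 2, independence gives $\mathbb P(S\cup\{k\}\in\mathcal U)=\mathbb P(S\in\mathcal U\mid k\in S)$. Therefore
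$$
w(\partial\mathcal U)=\mathbb E\big[\mathbf 1_{\{S\in\mathcal U\}}V\big],\qquad V=\sum_{k\in S}b_k^2/p_k-\sum_kb_k^2 .
$$
This is maximized by the up-set $\{V>0\}$, and $\mathbb EV=0$.

For part 3, let $u_j$ be the fraction of masks of size $j$ that lie in $\mathcal U$. Add the coefficients to the empty mask in uniformly random order. The mask enters $\mathcal U$ at step $j+1$ with probability $u_{j+1}-u_j\ge0$. Hence $w(\partial\mathcal U)=\sum_jw_j(u_{j+1}-u_j)$ and $\nu(\mathcal U)=u_0+\sum_jv_j(u_{j+1}-u_j)$. The ratio is at most $\max_jw_j/v_j$, and an up-set $\{T:|T|>j\}$ attains this value. $\square$

## B Proof of Theorem 2: Learning curves for uniform schemes

### B.1 Upper bound

Apply Lemma 3 with $\sigma=0$. Let $h_j$, $e_j$, and $e'_j$ be the averages of $h(S)$, $e(S,k)$, and $e'(S,k)$ over masks and tasks with $|S|=j$, and put $\Delta_j=e_j-e'_j$. The Bayes excess risk is at most $\sum_jw_j\Delta_j$, and
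$$
\sum_jv_j\Delta_j\le2\sum_jv_j(h_{j+1}-h_j)\le2\,\mathbb Eh_{|T|}\le2r .
$$

The sequences $e_j$ and $e'_j$ lie in $[0,1]$. They are nonincreasing, as one sees by fixing the target coefficient and revealing the others in random order. Consequently
$$
\Delta_0+\sum_j(\Delta_{j+1}-\Delta_j)_+\le1-e'_0+\sum_j(e'_j-e'_{j+1})\le1 .
$$
Splitting the superlevel sets of $\Delta$ into maximal intervals gives $\Delta=\sum_I\lambda_I\mathbf 1_I$ with $\lambda_I\ge0$, where $\sum_I\lambda_I$ is the left side above. So $\Delta_j=\mathbb P(j\in I)$ for a random interval $I$, and $\sum_jw_j\Delta_j\le G(2r)$. Finally, $G(2r)\le2G(r)$ by concavity.

### B.2 Lower bound

The linear program defining $G(r)$ has an optimal solution supported on at most two intervals. So there are an interval $I=\{\ell,\dots,\ell+L-1\}$ and $\lambda\in(0,1]$ with
$$
\lambda v(I)\le r,\qquad\lambda w(I)\ge G(r)/2 .
$$
Call $j\in I$ *interior* if $\ell+10\le j\le\ell+L-10$.

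Suppose the non-interior sizes carry at least half of $w(I)$. Then one of them has $w_j\ge w(I)/40$. Theorem 1 with $\mathcal U=\{T:|T|>j\}$ gives $\mathcal E\ge\frac12w_j\min\{1,r/v_j\}\ge\lambda w_j/2$, and we are done. From now on, assume that the interior sizes carry at least half of $w(I)$.

**The distributions.** Let $\theta$ be uniform on $\mathbb F_2^B$, where $B=\lfloor P/\ln2\rfloor\ge P$. Under $D_\theta$, the image is zero with probability $1-\lambda/8$. Otherwise, draw a uniform label
$$
(\Gamma,\Gamma',A,a)\in\mathbb F_2^{n\times\ell}\times\mathbb F_2^{n\times L}\times\mathbb F_2^{L\times B}\times\mathbb F_2^n
$$
and a uniform $g\in\mathbb F_2^\ell$. Let $\xi$ be the sign vector corresponding to the bits
$$
\Gamma g+\Gamma'A\theta+a .
$$
Share the label within every set of size $\ell+1$, as in Section A.2. Let $\mathcal F$ again consist of the Bayes-optimal reconstructions $f_\theta$. They recognize the zero image from $x_0$ and make no error on it.

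**What the training data reveal.** A zero image reveals nothing about $\theta$. Neither does a mask with $|T|\le\ell$, because $a$ stays hidden.

If $|T|>\ell$, the label is revealed, and the measured bits are uniform on a coset of the column space of the row submatrix $\Gamma_T$. The likelihood of $\theta$ is then constant on an affine subspace of codimension at most $\min\{L,|T|-\operatorname{rank}\Gamma_T\}$, and zero elsewhere. The kernel of $\Gamma_T$ has expected size at most 2, hence expected dimension at most 1. So the expected codimension is at most $2\min\{L,|T|-\ell\}$.

Since $\mathbb E\min\{L,(|T|-\ell)_+\}=v(I)$, the expected total codimension is at most $N\lambda v(I)/4\le B/4$. With probability at least $1/2$, the posterior of $\theta$ is therefore uniform on an affine subspace of dimension at least $B/2\ge L+10$.

**The test error.** Consider a nonzero test image and a task $(S,k)$ with interior $|S|$. Each of the following events has probability at least $1-2^{-10}$.

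1. $\Gamma_S$ has full column rank. Then $\theta$ and $x_S$ determine $\xi_k$.
2. Given a posterior subspace as above, $A$ maps it onto $\mathbb F_2^L$. Then $(g,A\theta)$ is uniform given the training data and the label.
3. Row $k$ of $(\Gamma\ \Gamma')$ lies outside the span of the rows in $S$.

On events 2 and 3, the sign $\xi_k$ is uniform given everything the learner sees. The excess error is thus at least $\frac12(1-2^{-9})-2^{-10}\ge\frac13$. It is nonnegative on all other tasks, so $\mathcal E\ge\frac\lambda8\cdot\frac13\cdot\frac{w(I)}2\ge G(r)/96$. $\square$

## C Proof of Theorem 3: Risk bounds for noisy measurements

### C.1 Upper bounds

Apply Lemma 3. The superlevel sets of $h$ are up-sets, so
$$
\sum_{(S,k)}w(S,k)\big(h(S\cup\{k\})-h(S)\big)=\int_0^\infty w(\partial\{h>t\})\,dt\le\omega\,\mathbb E_\nu h(T)\le\omega r .
$$
This proves the first claim. For the two uniform schemes, Corollary 1 gives $\omega\le\max_j\mathbb P(|S|=j)\le C/(1+s)$.

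For supervised training, Lemma 3 gives $I(J;x\mid H)\le r$. If $\sigma>0$, applying Lemma 4 conditionally on $H$ then yields
$$
\mathcal E_\sigma\le4\,\mathbb E\frac{r+2}{\sqrt{(|S|+1)\varepsilon}}\le\frac{12r}{\sqrt{m\varepsilon}},
$$
where we used $r\ge1$ and $\mathbb E(|S|+1)^{-1}\le1/m$. Together with $\mathcal E_\sigma\le1$, these bounds give the stated rate.

### C.2 Lower bound

**The information density.** For a sign vector $x$, let $\iota(x)=\sum_{k\in S}\ln\big(2p(x_k\mid y_k)\big)$, where $p$ is the posterior of a uniform sign. This is the log-likelihood ratio of $x$ against the law $Q$ of $(S,y_S)$ under uniform signs. When $x$ is the true image, the summands are i.i.d., and their law does not depend on $x$. Their mean $I_\sigma$ lies between $I_1>0$ and $\ln2$.

Their variance is at most $C\varepsilon$. This is clear for $\sigma=0$. Otherwise take $x_k=1$, so that a summand equals $\ln2-\ln(1+e^\Lambda)$ with $\Lambda=-2y_k/\sigma^2$. On $\{\Lambda\le0\}$ we have $\ln^2(1+e^\Lambda)\le e^\Lambda$, and $\mathbb E[e^\Lambda;\Lambda\le0]=\varepsilon/2$. On $\{\Lambda>0\}$ we use $\ln(1+e^\Lambda)\le1+\Lambda$ and the Gaussian tail bound $\mathbb P(\Lambda>t)\le\frac\varepsilon2e^{-t/2}$.

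Put $\eta=10^{-4}$. Let $[m_0,m_1]$ be $[m,m+s]$ in the uniform case and $[m-C\sqrt m,m+C\sqrt m]$ in the binomial case. Put $\gamma_0=m_0I_\sigma-C\sqrt{m\varepsilon}$ and $\gamma_1=m_1I_\sigma+C\sqrt{m\varepsilon}$. By Chebyshev's inequality, the event
$$
\mathcal G=\{|S|\le m_1,\ \gamma_0\le\iota(x)\le\gamma_1\}
$$
has probability at least $1-\eta$.

**The distributions.** Define
$$
L=\lceil40\eta^{-2}e^{\gamma_1-\gamma_0}\rceil,\qquad K=\min\{N+1,\lfloor P/\ln L\rfloor\},\qquad M=\lfloor\eta e^{\gamma_0}/K\rfloor .
$$
The assumptions ensure that $K,M\ge1$ and $KLM\le2^{0.4n}$. Also $\ln L\le C(1+s+\sqrt{m\varepsilon})$.

Draw independent uniform codewords $x^{a,b,i}\in\{\pm1\}^n$ for $(a,b,i)\in[K]\times[L]\times[M]$, and set $x_0=0$ throughout. For $\theta\in[L]^K$, the distribution $D_\theta$ picks each address $a$ with probability $1/(N+1)$ and returns $x^{a,\theta_a,i}$ with $i$ uniform. Otherwise it returns zero. Draw $\theta$ uniformly, and put $\lambda=K/(N+1)$.

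**The class $\mathcal F$.** The map $f_\theta$ returns zero if the average of $y_k^2$ over $S$ is below $\sigma^2+1/2$. This test for the zero image errs with probability at most $e^{-c'm}$, for an absolute $c'>0$. Otherwise $f_\theta$ returns one of its $KM$ codewords with $\iota\ge\gamma_0$, or zero if there is none.

An independent codeword satisfies $\mathbb Ee^{\iota}=1$. So the probability of a decoding error, averaged over the code and $\theta$, is at most $\eta+KMe^{-\gamma_0}\le2\eta$. For at least half of the codes, the average risk of $f_\theta$ is thus at most
$$
16\eta\lambda+4e^{-c'm}. \tag{4}
$$

**The risk of any learner.** Fix a mask with $|S|\le m_1$ and a sign pattern on its complement, which has size at least $0.66n$. A random codeword differs from the pattern in at most $n/50$ positions with probability at most $2^{-n/2}$. The probability that 20 codewords do so is at most $2^{-2n}$. There are at most $3^n$ pairs of masks and patterns. We can therefore fix a code that satisfies (4) and has fewer than 20 such codewords for every pair.

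On $\mathcal G$, the signs of a reconstruction then define a list of fewer than 20 codewords. The error is at least $1/50$ if the test image is a codeword outside this list.

Reveal the indices of the training images to the learner. With probability $\lambda(1-\frac1{N+1})^N\ge\lambda/e$, the test image has an address that does not occur in training. Given the training data, each codeword with such an address has probability $\lambda/(KLM)$. Changing measure to $Q$ shows that the probability of a new address, the event $\mathcal G$, and a correct list is at most $20e^{\gamma_1}\lambda/(KLM)\le\eta\lambda$.

The learner's risk is therefore at least $\lambda(1/e-2\eta)/50$. Subtracting (4) and using $\lambda\ge e^{-cm}$ with $c<c'/2$ leaves an excess risk of at least $\lambda/250$. Finally, $\lambda\ge\min\{1,r/(2\ln L)\}$. $\square$

## D Auxiliary proofs

We use the following minimax theorem [Fan53]. Let a function on a product of two convex sets be convex and lower semicontinuous in its first argument, which ranges over a compact set, and affine in its second. Then the minimum over the first argument and the supremum over the second can be exchanged.

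### D.1 Decomposing a sampling scheme into chains

**Lemma 1.** *If $\omega<\infty$, there is a random pair $(T,\mathcal C)$ with $T\sim\nu$ and $\mathcal C$ a chain below $T$ that satisfies (1).*

*Proof.* Hoffman's circulation theorem [Hof60] concerns a finite directed graph with lower and upper bounds on each arc, the former not exceeding the latter. A circulation within the bounds exists if, for every vertex set, the lower bounds on the entering arcs sum to at most the upper bounds on the leaving arcs.

Take the masks as vertices. For each task $(S,k)$, add an arc $S\to S\cup\{k\}$ with bounds $w(S,k)$ and $\infty$. For each $T$, add a return arc $T\to\emptyset$ with both bounds equal to $\omega\nu(T)$. A vertex set that is not an up-set has a leaving arc of infinite capacity. An up-set containing $\emptyset$ contains all vertices. For any other up-set, the condition reads $w(\partial\mathcal U)\le\omega\nu(\mathcal U)$, which holds by definition of $\omega$.

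So a circulation $\phi$ exists. Without the return arcs it is an acyclic flow, and it decomposes into paths that start at $\emptyset$. Dividing by $\omega$ gives a random increasing path, possibly of length zero, whose endpoint has law $\nu$ and which uses the arc $\tau$ with probability $\phi(\tau)/\omega$. Keep each arc of the path independently with probability $w(\tau)/\phi(\tau)$. The kept arcs form $\mathcal C$. $\square$

### D.2 One step of the aggregating algorithm

The next lemma is the mixability of the squared loss; see [Vov01] for the scalar case.

**Lemma 2.** *For a probability vector $\pi$ and points $a_f$ in the unit ball, there is a point $\hat x$ in the ball such that, for all $x$ in the ball,*
$$
|\hat x-x|^2\le-2\ln\sum_f\pi(f)e^{-|a_f-x|^2/2}.
$$

*Proof.* By the minimax theorem, it suffices to prove the inequality in expectation for a random $x$ and $\hat x=\mathbb Ex$. Given $x$, draw $J$ from $\pi_x(f)\propto\pi(f)e^{-|a_f-x|^2/2}$. The expectation of the right side is
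$$
\mathbb E|a_J-x|^2+2\,\mathbb E\,\mathrm{KL}(\pi_x\|\pi)\ge\mathbb E|x-\mathbb E[x\mid J]|^2+2I(J;x).
$$
Pinsker's inequality gives $2I(J;x)\ge\mathbb E|\mathbb E[x\mid J]-\mathbb Ex|^2$. The sum is thus at least $\mathbb E|x-\mathbb Ex|^2$. $\square$

### D.3 Reduction to mutual information

**Lemma 3.** *Fix $\mathcal X$, $\mathcal F$, and $\sigma\ge0$. The minimax excess risk is the supremum of the Bayes excess risk $\inf_{\hat f}\mathbb E[R_D(\hat f)-R_D(J)]$ over finitely supported priors on pairs $(D,J)$ with $J\in\mathcal F$.*

*For each prior there is $t\le N$ with the following properties. Let $H$ be the first $t$ training examples and $x$ a new image. Let $e(S,k)$ and $e'(S,k)$ be the minimum mean squared errors of $x_k$ given $(y_S,H)$ and given $(y_S,H,J)$. Let $h(S)=I(J;y_S\mid H)$. Then the Bayes excess risk is at most $\sum_{(S,k)}w(S,k)\,(e(S,k)-e'(S,k))$, and*
$$
\mathbb E_\nu h(T)\le I(J;T,x_T\mid H)\le r,\qquad 0\le e(S,k)-e'(S,k)\le2(1+\sigma^2)\big(h(S\cup\{k\})-h(S)\big).
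$$

*Proof.* Since $\mathcal X$ is finite, one finite measure dominates all laws of the observations. Learners with values in $[-1,1]$ form a weakly compact convex subset of the corresponding $L^2$ space, on which the risk is convex and lower semicontinuous. The minimax theorem gives the first claim.

By the chain rule, the quantities $I(J;T,x_T\mid H)$ for $t=0,\dots,N$ sum to at most $\ln|\mathcal F|\le P$. One of them is therefore at most $r$, and it bounds $\mathbb E_\nu h(T)$ by data processing. A learner can attain the errors $e(S,k)$, while the errors of $J$ are at least $e'(S,k)$.

Finally,
$$
e(S,k)-e'(S,k)=\mathbb E\big(\mathbb E[y_k\mid y_S,H,J]-\mathbb E[y_k\mid y_S,H]\big)^2 .
$$
Given $(y_S,H)$, the variable $y_k$ is sub-Gaussian with variance proxy $1+\sigma^2$, by Hoeffding's lemma. By the Donsker–Varadhan inequality, the right side is at most $2(1+\sigma^2)I(J;y_k\mid y_S,H)$. This mutual information equals $h(S\cup\{k\})-h(S)$. $\square$

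### D.4 Noise as hidden erasures

**Lemma 4.** *Let $\sigma>0$, and let $J$ be a finitely valued variable, jointly distributed with the image $x$. Let $Y_j=(S,y_S)$ for a uniformly random mask of size $j$. Then, for $j<n$,*
$$
I(J;Y_{j+1})-I(J;Y_j)\le\frac{I(J;x)+2}{\sqrt{(j+1)\varepsilon}} .
$$

*Proof.* The pointwise minimum of the densities of $\mathcal N(a,\sigma^2)$ over $|a|\le1$ has mass $\varepsilon$. So each measurement can be generated with a hidden coin. With probability $\varepsilon$ it is *erased*, meaning drawn from a fixed law that does not depend on $x$.

Let $K$ be the number of erasures among the $j+1$ masked measurements in $Y_{j+1}$, and put $V=K/((j+1)\varepsilon)$. Then $V$ is independent of $(J,x)$, has mean 1, and has variance at most $1/((j+1)\varepsilon)$. Reweighting the joint law by $V$ amounts to forcing a uniformly chosen element of the mask to be erased. The resulting observation can be simulated from $Y_j$.

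Put $i=\ln\big(p(J\mid Y_{j+1})/p(J)\big)$. Gibbs' inequality under the reweighted law, followed by data processing, gives $\mathbb E[Vi]\le I(J;Y_j)$. Hence
$$
I(J;Y_{j+1})-I(J;Y_j)\le\mathbb E[(1-V)i]\le\mathbb E[(1-V)_+\,i]+\mathbb E[(V-1)_+\,i_-],
$$
where $i_-=\max\{-i,0\}$.

Given $(x,Y_{j+1},K)$, the law of $J$ is $p(\cdot\mid x)$. So the conditional mean of $i$ is at most $\mathrm{KL}(p(\cdot\mid x)\|p)$, and the first term is at most $\mathbb E(1-V)_+\cdot I(J;x)$. For the second term, $\mathbb Ee^{-i}\le1$ gives $\mathbb P(i<-t)\le e^{-t}$, and so $\mathbb Ei_-^2\le2$. The Cauchy–Schwarz inequality completes the proof. $\square$
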